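\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Abrupt changes in heterogeneous treatment effects:\\ a short proof of the online detection guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clinics and on advertising platforms alike, the effect of a treatment can shift while it is being administered. Madrid Padilla and Yu proposed a kernel detector for such shifts and bounded its average run length and detection delay under temporal dependence. We give a short, self-contained proof of these guarantees. Every way in which the detector can fail is reduced to one event, that a sum with negative mean is nonnegative. This event is controlled with no outside tool except Davydov's covariance inequality. The original statement turns out to be false without further conditions. We prove a corrected theorem, recover the original tuning under three conditions, and show by example that none of the three can be dropped. At one value of the mixing exponent an iterated logarithm remains.
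\end{abstract}

\section{Introduction}

Consider a clinic that prescribes a drug according to its patients' characteristics. If the drug stops working for one group, the clinic should learn this quickly, without being flooded by false warnings. The quantity to watch is the conditional average treatment effect (CATE), and the task is one of online change point detection.

To fix ideas, at time $t\in\mathbb N^*$ subject $i\in\{1,\dots,n\}$ has covariates $X_{t,i}\in\X\subset\mathbb R^d$, receives a treatment $Z_{t,i}\in\{0,1\}$ and shows the outcome
\[
Y_{t,i}=Y_{t,i}(Z_{t,i}),\qquad Y_{t,i}(z)=\mu_{t,z}(X_{t,i})+\epsilon_{t,i}(z).
\]
The CATE is $\tau_t=\mu_{t,1}-\mu_{t,0}$. Madrid Padilla and Yu \cite{MY} monitor it by comparing Nadaraya--Watson estimators on adjacent windows. Their Theorem 1 bounds the average run length (ARL) from below and the detection delay from above. Related kernel methods exist for offline problems, with independent \cite{MYWR} and with mixing data \cite{MXWMY}.

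The argument in \cite{MY} is the only one we know for their theorem. Over two propositions and six lemmas, it treats separately the numerator, the density estimator, the propensity error, the bias and the spread of the evaluation points. It combines the covering scheme of Hansen \cite{Han} with the Bernstein inequality of Merlev\`ede, Peligrad and Rio \cite{MPR}. That inequality has a long proof of its own, involving Cantor-type sets, dyadic induction, adaptive truncation and coupling.

This paper makes three contributions. Firstly, we clear the denominator before taking any probability, as in Fieller's treatment of ratios \cite{Fie}. The five analyses then become applications of one tail bound (Proposition~\ref{prop:drift}). Secondly, we prove that bound directly (Lemma~\ref{lem}). The Cantor-type set and the dyadic induction are borrowed from \cite{MPR}. We average over shifts of the set, so the omitted terms never need estimating, and we cap partial sums, so no variable is truncated or coupled. Averaging over subsamples goes back to Hoeffding \cite{Hoe}, and shifted dyadic grids are familiar from harmonic analysis \cite{NTV}. Thirdly, we show that the statement in \cite{MY} needs correcting. Section~\ref{sec:theory} lists every difference between their statement and ours.

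\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\X$ and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Absolute constants, including the generic $C,c>0$, may depend on $d$, $\X$ and the constants in the assumptions, but not on $\sigma,n,w,h,\kappa,\Delta$ or $\Gamma$.

\section{Problem formulation}

\begin{assumption}[Model]\label{a:model}\

\textbf{(a.)} The sequences $\{(\epsilon_{t,i}(0),\epsilon_{t,i}(1),X_{t,i},Z_{t,i})\}_{t\ge1}$ are independent across $i$. Each is $\alpha$-mixing with $\alpha_m\le\exp(-C_\alpha m^\gamma)$, where $C_\alpha,\gamma>0$.

\textbf{(b.)} The set $\X$ is compact, and the $X_{t,i}$ share a density bounded by $C_g$.

\textbf{(c.)} Each $\tau_t$ is $C_{\mathrm{Lip}}$-Lipschitz, and $\|\mu_{t,z}\|_\infty\le C_\mu$.

\textbf{(d.)} Given $X_{t,i}$, each $\epsilon_{t,i}(z)$ is centred and sub-Gaussian with parameter $\sigma\ge1$.
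\end{assumption}

Three points here are needed in the proofs of \cite{MY} although absent from their assumptions. The dependence condition covers the treatments, and the mean functions are bounded. Also $\sigma$ is bounded below, because inverse weighting creates noise even when the errors vanish. We do not need their stationarity or their Lipschitz density. Our $\gamma$ is their $\gamma_\alpha$, and we keep their symbol $\gamma_1=2\gamma/(2+\gamma)$.

Let $m_*\in\mathbb N^*\cup\{\infty\}$ be such that $(X_{s,i},X_{t,i})$ has a joint density bounded by an absolute constant whenever $|s-t|\ge m_*$; compare \cite{Han}. This is no restriction, since $m_*=\infty$ is allowed.

\begin{assumption}[Causal inference]\label{a:causal}
Given $X_{t,i}$, the treatment $Z_{t,i}$ is independent of $(Y_{t,i}(0),Y_{t,i}(1))$. The propensity score $\pi(x)=\PP(Z_{t,i}=1\mid X_{t,i}=x)$ takes values in $[c_{\mathrm{prop}},1-c_{\mathrm{prop}}]$, where $c_{\mathrm{prop}}>0$.
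\end{assumption}

\begin{assumption}[Change point scenarios]\label{a:change}
Either \textbf{(a.)} all $\tau_t$ coincide, or \textbf{(b.)} $\tau_t=\tau_\Delta$ for $t\le\Delta$ and $\tau_t=\tau_{\Delta+1}$ for $t>\Delta$, with $\kappa=\|\tau_\Delta-\tau_{\Delta+1}\|_\infty>0$.
\end{assumption}

\section{The online CATE change point detector}

The detector of \cite{MY} takes a width $w\in\mathbb N^*$, a kernel $\mathsf k$, a bandwidth $h$, a threshold $\varepsilon$ and a propensity estimator $\widehat\pi$. A \emph{window} is a set $I$ of $w$ consecutive times. We number its $N=nw$ observations $j=1,\dots,N$, one subject after another and in time order within each subject. Put
\[
\widehat Y_j=Y_j\left\{\frac{Z_j}{\widehat\pi(X_j)}-\frac{1-Z_j}{1-\widehat\pi(X_j)}\right\},\qquad
K_j(x)=\mathsf k\Big(\frac{X_j-x}{h}\Big),\qquad
\widehat\tau_I(x)=\frac{\sum_jK_j(x)\widehat Y_j}{\sum_jK_j(x)},
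\]
with $\widehat\tau_I(x)=0$ if the denominator vanishes. The alarm time is
\[
\widehat\Delta=\inf\Big\{t>2w:\ \max_{x\in\widehat\X}\big|\widehat\tau_{(t-2w,t-w]}(x)-\widehat\tau_{(t-w,t]}(x)\big|\ge\varepsilon\Big\},
\]
where $\widehat\X=\{X_{t,i}:t\le2w,\ i\le n\}$ is the evaluation set specified in the proof of \cite[Theorem 1]{MY}.

\section{Consistent detection under ARL control}\label{sec:theory}

\begin{assumption}[The kernel function]\label{a:kernel}
The kernel is $C_{\mathrm{Lip}}$-Lipschitz, and $\sup|\mathsf k|$, $\int|\mathsf k|$ and $\int\|u\||\mathsf k(u)|\,\mathrm du$ are at most $C_{\mathsf k}$. Moreover $EK_j(x)\ge c_{\mathsf k}h^d$ for all $x\in\X$, where $c_{\mathsf k}>0$.
\end{assumption}

The first sentence covers both kernel classes of \cite{MY}, signed kernels included. The second rules out degenerate choices such as $\mathsf k=0$. It replaces the stronger property used in \cite[Lemma 8]{MY}, that $h^{-d}EK_j(x)$ is within $O(h)$ of a density bounded below. It holds for all $h\le1$ if, say, $\mathsf k\ge0$, $\mathsf k(0)>0$ and the density is bounded below on a cube $\X$.

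Dependence enters through two quantities,
\[
V=m_*\wedge w\wedge\log^{1/\gamma}(e/h)\qquad\text{and}\qquad
D(\ell)=\begin{cases}\ell^{1/\gamma-1/2},&\gamma<2,\\ \log(e\ell),&\gamma=2,\\ 1,&\gamma>2.\end{cases}
\]
Since $\widehat\Delta\ge3$ always, we take the ARL target $\Gamma$ to be at least $3$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a:model}, \ref{a:causal} and \ref{a:kernel} hold. Let $\widehat\pi$ be independent of the data, with $\delta=\|\widehat\pi-\pi\|_\infty\le c_{\mathrm{prop}}/2$. Set $T=\Gamma$ in Case 1, $T=\Gamma\Delta$ in Case 2, and $L=\log(Tnw)$. There are absolute constants $C_h,C_\varepsilon,c_h>0$ such that the following holds whenever $h\le1$, $\varepsilon=C_\varepsilon(h\vee\delta)$ and
\begin{equation}\label{eq:band}
nwh^{d+2}\ge C_h\sigma^2VL,\qquad nwh^{d+1}\ge C_h\sigma LD(L).
\end{equation}

\noindent\textbf{Case 1. (No change point.)} Under Assumption~\ref{a:change}(a.), $E\widehat\Delta\ge\Gamma$.

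\smallskip
\noindent\textbf{Case 2. (One change point.)} Under Assumption~\ref{a:change}(b.), if $w<\Delta$ and $h\vee\delta\le c_h\kappa$, then
\[
\PP(\Delta<\widehat\Delta\le\Delta+w)\ge1-\Delta^{-1}.
\]
\end{theorem}

Case 2 also excludes an alarm before the change. This is not claimed in \cite{MY}, and ARL control alone does not provide it \cite{Ram}. The tuning of \cite{MY} is a special case of \eqref{eq:band}.

\begin{corollary}\label{cor}
Suppose that $\gamma\ne2$, $V\lesssim1$ and $nh^d\gtrsim1$. Then, after enlarging $C_h$, Theorem~\ref{thm} holds with \eqref{eq:band} replaced by
\begin{equation}\label{eq:MY}
h\ge C_h\left[\left\{\frac{\sigma^2L^{2/\gamma_1}}{nw^2}\right\}^{1/(d+2)}\vee\left\{\frac{\sigma^2L}{nw}\right\}^{1/(d+2)}\right].
\end{equation}
\end{corollary}

\begin{proof}
The second term in \eqref{eq:MY} gives the first inequality in \eqref{eq:band}. For $\gamma>2$, that inequality implies the other, as $h\le1\le\sigma$. For $\gamma<2$, use $LD(L)=L^{1/\gamma_1}$ and $(nwh^{d+1})^2=(nh^d)(nw^2h^{d+2})$.
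\end{proof}

In Case 2, \eqref{eq:MY} is compatible with $h\le c_h\kappa$ once
\[
w\ge C\left[\frac{\sigma^2L}{n\kappa^{d+2}}\vee\left\{\frac{\sigma^2L^{2/\gamma_1}}{n\kappa^{d+2}}\right\}^{1/2}\right].
\]
When $n$ is at most polynomial in $Tw$, we have $L\asymp\log(Tw)$, and these are the bandwidth, threshold and delay of \cite{MY}. Their signal-to-noise assumption serves only to permit $w/\Delta\to0$.

Corollary~\ref{cor} differs from \cite[Theorem 1]{MY} in two kinds of ways. The upper bounds on $h$, $\delta$ and $w$, like the points noted after Assumptions~\ref{a:model} and \ref{a:kernel}, spell out what their proof uses. The substantive differences are:
\begin{itemize}
\item[(i)] $V\lesssim1$. This holds if the joint densities are bounded, if $w$ is bounded, or if $h$ is bounded below.
\item[(ii)] $nh^d\gtrsim1$. A proviso of this kind appears in \cite[Proposition 2]{MY} but not in their theorem.
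\item[(iii)] The logarithm contains $n$. A corresponding factor $h^{-d}$ appears in \cite[Lemmas 6--9]{MY} and is later dropped.
\end{itemize}
Section~\ref{sec:ex} shows that each of these is necessary for the result to hold in general.

Two matters are left open. At $\gamma=2$ exactly, the corollary follows in the same way if $h\log(eL)\lesssim1$. For larger $h$ we need the extra factor $\log(eL)$ in \eqref{eq:band}, and we do not know whether it can be removed. (The inequality of \cite{MPR} invoked in \cite{MY} requires $\gamma<2$.) Also, outside the hypotheses of Theorem~\ref{thm}, where false alarms may be uncontrolled, we make no claim about the one-sided bound $\widehat\Delta\le\Delta+w$.

\section{Counterexamples}\label{sec:ex}

This section plays no part in the proof of Theorem~\ref{thm}. Take $\X=[0,1]$, $\mathsf k(u)=(1-|u|)_+$, $\mu_{t,z}=0$, $\sigma=1$ and $\widehat\pi=\pi=1/2$, with treatments assigned by independent fair coins. Tune the detector as in Case 1 of \cite{MY}: let $h$ be the right-hand side of \eqref{eq:MY} with $L_0=\log(\Gamma w)$ in place of $L$, and let $\varepsilon=C_\varepsilon h$.

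Subjects are independent copies of the following process, with parameters $r\in\mathbb N^*$ and $\theta\ge0$. Mark each $s\in\mathbb Z$ independently with probability $\theta$, and draw independent $\mathcal N(0,1)$ variables $\xi_s$. Call $t$ \emph{active} if $(t-r,t]$ contains a mark. This has probability $q=1-(1-\theta)^r$, which will be at most $2h$. Let $s(t)$ be the latest such mark if $t$ is active, and $s(t)=t$ otherwise. Set $\epsilon_t(1)=-\epsilon_t(0)=\xi_{s(t)}$. Given the marks, draw the $X_t$ independently: uniformly on $[0,2h]$ at active times, and from the density $\{1-\frac q{2h}1_{[0,2h]}\}/(1-q)$ at other times.

\step{Scenario 1.} Let $n=w\to\infty$, $\Gamma=w^2$ and $r=\lfloor\log^{1/\gamma}(1/h)\rfloor$, and choose $\theta$ so that $q=2h$.

\step{Scenario 2.} Let $\gamma<2$, $n=1$, $\Gamma\to\infty$, $w=\lceil\log^{2/\gamma}\Gamma\rceil$, $r=\lceil(wh^2)^{2/(2+\gamma)}\rceil$ and $\theta=\exp(-r^\gamma)$.

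\step{Scenario 3.} Let $n\to\infty$, $w=r=1$, $\Gamma=11$ and $\theta=0$.

\begin{proposition}\label{prop:ex}
Fix any $C_h,C_\varepsilon>0$. Each scenario eventually satisfies the assumptions of \cite{MY} for Case 1 and Assumptions~\ref{a:model}--\ref{a:kernel}, with $C_\alpha=1/2$, and yet has $E\widehat\Delta<\Gamma$. Of the conditions $V\lesssim1$, $nh^d\gtrsim1$ and $L\asymp L_0$, Scenario 1 violates only the first, Scenario 2 only the second and Scenario 3 only the third.
\end{proposition}

The first two failures trace back to \cite[Lemma 6]{MY}. There the standardised average over subjects is treated as sub-Gaussian and as mixing at the rate of a single subject. Neither property holds uniformly in $n$ and $h$.

\section{Conclusion}

Both guarantees for the CATE detector follow from one tail bound for a sum with negative mean. The argument covers every mixing exponent and identifies when the original tuning is valid. Lemma~\ref{lem} makes no reference to kernels and may be useful for other mixing sums.

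\appendix

\section{Proofs}

\subsection{Additional notation}

We condition on $\widehat\pi$ throughout and write $\eta=h^{d+1}/\sigma$. Fix a window. We say that $F_1,\dots,F_N$ have \emph{negative drift} if each $F_j$ is a function of the $j$th observation and, for some $x_0\in\X$ and an absolute constant $C_0$,
\[
EF_j\le-\eta,\qquad |F_j|\le C_0G_j(1+|Y_j|/\sigma),\qquad\text{where } G_j=|K_j(x_0)|+h^d.
\]
Proposition~\ref{prop:drift} below shows that then $\PP(\sum_jF_j\ge0)\le(TN)^{-A}$ for any prescribed $A$, if $C_h$ is large. The constants are chosen in the order $C_\varepsilon$, $C_0$, $A$, $C_h$.

By Assumptions~\ref{a:model} and \ref{a:causal}, $E(\widehat Y_j\mid X_j)$ equals $\mu_{t,1}\pi/\widehat\pi-\mu_{t,0}(1-\pi)/(1-\widehat\pi)$ evaluated at $X_j$, where $t$ is the time of observation $j$. This is within $C\delta$ of $\tau_t(X_j)$. Also $|\widehat Y_j|\le C|Y_j|$. A change of variables gives
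\begin{equation}\label{eq:kernel}
E|K_j(x)|\le Ch^d,\qquad E\{|K_j(x)|\,\|X_j-x\|\}\le Ch^{d+1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
\textbf{Step 1: One window.} Let $I$ be a window on which $\tau_t=\tau$ does not change. We claim that
\begin{equation}\label{eq:window}
\PP(\|\widehat\tau_I-\tau\|_\infty\ge\varepsilon/2)\le T^{-3}.
\end{equation}
For either sign, put
\[
f_j^\pm(x)=K_j(x)\big[\pm\{\widehat Y_j-\tau(x)\}-\varepsilon/2\big].
\]
Suppose that both sums $\sum_jf_j^\pm$ are negative throughout $\X$. Adding them shows that $\sum_jK_j>0$. Dividing by it gives $|\widehat\tau_I-\tau|<\varepsilon/2$ on the compact set $\X$, so the event in \eqref{eq:window} fails.

By \eqref{eq:kernel} and Assumption~\ref{a:kernel}, for $C_\varepsilon$ large,
\[
Ef_j^\pm(x)\le C(h+\delta)h^d-c_{\mathsf k}\varepsilon h^d/2\le-2h^{d+1}.
\]
Cover $\X$ by at most $CN^d$ sets $B=\{x\in\X:\|x-x_0\|\le1/N\}$ with $x_0\in\X$. Since $\mathsf k$ and $\tau$ are bounded and Lipschitz, for $x\in B$ we have
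\[
|f_j^\pm(x)-f_j^\pm(x_0)|\le\frac{C(1+|Y_j|)}{Nh}\le\frac C{C_h}\,h^{d+1}(1+|Y_j|/\sigma),
\]
by \eqref{eq:band}. For $C_h$ large, the right-hand side has mean at most $h^{d+1}$. Hence $F_j=\sigma^{-1}\sup_Bf_j^\pm$ have negative drift. A union bound over $B$ and the sign bounds the probability in \eqref{eq:window} by $CN^d(TN)^{-A}$, which is at most $T^{-3}$ for $A$ large.

\step{Step 2: Run length.} There are at most $3\Gamma$ windows inside $[1,\lceil2\Gamma\rceil]$. By \eqref{eq:window}, with probability at least $1-3\Gamma^{-2}\ge2/3$ all of them have error below $\varepsilon/2$. In that case $\widehat\Delta>2\Gamma$. Thus $E\widehat\Delta\ge\Gamma$.

\step{Step 3: Delay.} Let $x^*\in\X$ attain $|\tau_\Delta-\tau_{\Delta+1}|=\kappa$. On the window $(0,w]$, consider
\[
F_j=\sigma^{-1}|K_j(x^*)|\,(\|X_j-x^*\|-\varepsilon).
\]
These have negative drift for $C_\varepsilon$ large, since $\sigma EF_j\le Ch^{d+1}-c_{\mathsf k}\varepsilon h^d$. So, except with probability $T^{-3}$, their sum is negative, and some $\widehat x\in\widehat\X$ lies within $\varepsilon$ of $x^*$.

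Apply \eqref{eq:window} to all windows inside $[1,\Delta]$ and to $(\Delta,\Delta+w]$. The exceptional events have total probability at most $(\Delta+2)T^{-3}\le\Delta^{-1}$. Outside them, no alarm occurs up to time $\Delta$, and
\[
|\widehat\tau_{(\Delta-w,\Delta]}(\widehat x)-\widehat\tau_{(\Delta,\Delta+w]}(\widehat x)|\ge\kappa-2C_{\mathrm{Lip}}\varepsilon-\varepsilon\ge\varepsilon
\]
if $c_h=\{2C_\varepsilon(1+C_{\mathrm{Lip}})\}^{-1}$. As $\Delta+w>2w$, an alarm occurs by time $\Delta+w$.
\end{proof}

\begin{proposition}\label{prop:drift}
Let $A\ge1$ and let $F_1,\dots,F_N$ have negative drift. If \eqref{eq:band} holds with $C_h$ large enough in terms of $A$ and $C_0$, then $\PP(\sum_jF_j\ge0)\le e^{-AL}=(TN)^{-A}$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem} with
\[
U_j=F_j+\eta/2,\qquad p=h^d,\qquad \ell=2(A+3)L,\qquad \lambda=4\ell/(N\eta).
\]
The event in question is then $\{\lambda\sum_jU_j\ge2\ell\}$. The lemma's block length satisfies $b\le C\log^{1/\gamma}(e/h)\le Ch^{-1/2}$. Condition \eqref{eq:band} gives
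\begin{equation}\label{eq:lambda}
\lambda\le c_0\min\{h/(\sigma V),\,1/D(\ell)\},
\end{equation}
where $c_0\to0$ as $C_h\to\infty$. In particular $4Np\lambda^2=16\ell\lambda\sigma/h\le\ell/2$, so the lemma yields the bound $16N^2e^{-\ell/2}\le e^{-AL}$. It remains to check its hypotheses.

\emph{Mixing and tails.} The observations numbered up to $j$ and those numbered from $j+m$ share at most one subject, in which they are at least $m$ time steps apart. Integrating out the other subjects, which are independent, shows that $(U_j)$ obeys the mixing bound of Assumption~\ref{a:model}(a.). Next, $|U_j|\le G_jR_j$ with $R_j=(C_0+1)(1+|Y_j|/\sigma)$. Here $G_j\le C$, and given $X_j$ the variable $R_j$ has sub-Gaussian tails with absolute constants. So $E\exp(U_j^2/C^2)\le2$.

\emph{Short blocks.} Let $J\neq\emptyset$ lie within $b$ consecutive indices. Put
\[
S=\sum_{j\in J}U_j,\qquad W=\sum_{j\in J}G_j,\qquad \bar R=\frac1W\sum_{j\in J}G_jR_j.
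\]
Then $|S|\le W\bar R$, and $\lambda W\le C\lambda b\le1$ by \eqref{eq:lambda}. The exponential series and Jensen's inequality give
\[
e^{\lambda S}-1-\lambda S\le(\lambda W)^2e^{\bar R}\le\lambda^2\sum_{j,j'\in J}G_{j'}G_je^{R_j}.
\]
Each term of the double sum has mean at most $CEG_j\le Ch^d$. For fixed $j$ and all but $2(m_*\wedge w\wedge b)\le CV$ indices $j'$, the pair $(X_j,X_{j'})$ has a bounded density. For such pairs, H\"older's inequality improves the bound to $C(EG_jG_{j'})^{3/4}\le Ch^{3d/2}$. Since $bh^{d/2}\le C$,
\[
Ee^{\lambda S}\le1+\lambda|J|\big(-\eta/2+C\lambda Vh^d\big)\le1,
\]
again by \eqref{eq:lambda}.
\end{proof}

\section{Technical details}

We use Davydov's inequality \cite[Corollary A.2]{HH}: if $\zeta$ and $\zeta'$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(\zeta,\zeta')|\le8\alpha^{1/2}\|\zeta\|_4\|\zeta'\|_4$.

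\begin{lemma}\label{lem}
Let $U_1,\dots,U_N$ have mixing coefficients $\alpha_m\le\exp(-C_\alpha m^\gamma)$, and let $E\exp(U_j^2/C_U^2)\le2$. There are $C_1,c_1>0$, depending only on $C_\alpha,\gamma,C_U$, with the following property. Let $p\in(0,1]$, $\ell\ge1$, $b=\lceil C_1\log^{1/\gamma}(e/p)\rceil$ and $0<\lambda\le c_1/D(\ell)$. If $E\exp(\lambda\sum_{j\in J}U_j)\le1$ whenever $J$ lies within $b$ consecutive indices, then
\[
\PP\Big(\lambda\sum_{j=1}^NU_j\ge2\ell\Big)\le16N^2\exp(4Np\lambda^2-\ell).
\]
\end{lemma}

\begin{proof}
For $N\le b$ this follows from Markov's inequality. Otherwise put $m_k=2^kb$ and $u_k=\lambda m_k$ for $k\ge0$, and let $M$ be the $m_k$ lying in $[N,2N)$.

\step{Step 1: Leaving gaps.} Define the gap lengths
\[
g_k=\big\lceil C_2\{\log(em_k/p)+(\ell\wedge u_k^2)\}^{1/\gamma}\big\rceil,
\]
where $C_2$ is fixed in Step 2, independently of $C_1$ and $c_1$. Summing geometric series on either side of $u_k=\sqrt\ell$,
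\[
\sum_k\frac{g_k}{m_k}\le C\sum_k\frac{\log^{1/\gamma}(em_k/p)}{m_k}+C\lambda\sum_{k:\,u_k\ge1}\frac{(\ell\wedge u_k^2)^{1/\gamma}}{u_k}
\le\frac{C\log^{1/\gamma}(eb/p)}b+C\lambda D(\ell)\le\frac12
\]
for $C_1$ large and $c_1$ small. Hence the $M$-periodic set
\[
\mathcal C=\{j\in\mathbb Z:\ (j\bmod m_k)\ge g_k\ \text{ whenever } m_k\le M\}
\]
has density $\varrho\ge1/2$. The sums $S_a=\sum_{j:\,j+a\in\mathcal C}U_j$, for $0\le a<M$, average to $\varrho\sum_jU_j$. So $\lambda\sum_jU_j\ge2\ell$ forces $\lambda S_a\ge\ell$ for some $a$. As $M<2N$, it suffices to prove, for a fixed $a$, that
\begin{equation}\label{eq:shift}
\PP(\lambda S_a\ge\ell)\le8N\exp(4Np\lambda^2-\ell).
\end{equation}

\step{Step 2: Capped sums.} Halve $[0,2M)$ repeatedly, down to intervals of length $b$. This gives a binary tree with fewer than $4N$ leaves. For a node $Q$, let $J_Q=\{1\le j\le N:j+a\in Q\cap\mathcal C\}$. Define
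\[
H_Q=\ell\wedge\Big(\lambda\sum_{j\in J_Q}U_j\Big)\ \text{ for a leaf},\qquad H_Q=\ell\wedge(H_{Q'}+H_{Q''})\ \text{ if $Q$ has halves $Q',Q''$}.
\]
If no $H_Q$ equals $\ell$, then $\lambda S_a=H_{[0,2M)}<\ell$. By a union bound and Markov's inequality, \eqref{eq:shift} therefore follows once we show that $Ee^{H_Q}\le\exp(4Np\lambda^2)$ for every $Q$.

Let $Q$ have length $m_k$ and put $\Lambda=\lambda\sum_{j\in J_Q}|U_j|$. By induction $|H_Q|\le\Lambda$, so $|e^{H_Q}-1|\le\Lambda e^{\ell\wedge\Lambda}$. By convexity $E\exp\{\Lambda^2/(C_Uu_k)^2\}\le2$, which gives $\|\Lambda\|_8\le Cu_k$ and $\|e^\Lambda\|_8\le C\exp(Cu_k^2)$. Thus
\[
\|e^{H_Q}-1\|_4\le Cu_k\exp\{C(\ell\wedge u_k^2)\}.
\]
If $Q',Q''$ are sibling nodes of length $m_k$, then $J_{Q'}$ and $J_{Q''}$ are more than $g_k$ apart. Davydov's inequality, applied to $e^{H_{Q'}}-1$ and $e^{H_{Q''}}-1$, yields
\[
\mathrm{Cov}(e^{H_{Q'}},e^{H_{Q''}})\le C\lambda^2m_k^2\exp\{C(\ell\wedge u_k^2)-C_\alpha g_k^\gamma/2\}\le p\lambda^2
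\]
for $C_2$ large. So every internal node satisfies $Ee^{H_Q}\le Ee^{H_{Q'}}Ee^{H_{Q''}}+p\lambda^2$, while every leaf satisfies $Ee^{H_Q}\le1$ by hypothesis. By induction, $Ee^{H_Q}\le\exp(\nu_Qp\lambda^2)$, where $\nu_Q<4N$ counts the internal nodes of the subtree rooted at $Q$.
\end{proof}

\section{Verifying the counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\textbf{Step 1: The assumptions.} The process is stationary, $X_t$ is uniform on $[0,1]$, and $\xi_{s(t)}$ is standard normal given the marks and covariates. Clearly $\alpha_m=0$ for $m\ge r$. Unless $t$ is active, erasing the marks up to time $t$ leaves all later observations unchanged, and the erased version is independent of the past. Hence $\alpha_m\le2q$. Eventually $2q\le\exp(-r^\gamma/2)$ in each scenario, so $C_\alpha=1/2$ is admissible.

In all three scenarios, $h\to0$ and $\varepsilon^2nwh\asymp L_0$. We have $nh\to\infty$ in Scenarios 1 and 3, $L\asymp L_0$ in Scenarios 1 and 2, and $V=1$ in Scenario 3. In Scenario 2, $q$ decays faster than any power of $L_0$. The joint densities are then at most $(1-q)^{-2}+q/h^2\le C$, so again $V=1$.

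\step{Step 2: A bound on the run length.} For a finite set $S\subset[0,1]$, let
\[
\rho(S)=\PP\Big(\max_{x\in S}|\widehat\tau_I(x)|\ge2\varepsilon\Big),
\]
which does not depend on the window $I$. Since $r\le w$, the windows $((4k-1)w,4kw]$ and $((4k+1)w,(4k+2)w]$, $k\ge1$, are independent of one another and of $\widehat\X$. By symmetry of the errors, the $k$th pair of estimators differs by at least $2\varepsilon$ somewhere on $\widehat\X$ with conditional probability at least $\rho(\widehat\X)/2$. One of the two tests involving the window between them then fires. Hence
\begin{equation}\label{eq:arl}
E(\widehat\Delta\mid\widehat\X)\le10w/\rho(\widehat\X).
\end{equation}

Note that $\widehat Y_t=2\xi_{s(t)}$. Let $M_x$ count the distinct variables $\xi$ with positive weight in $\widehat\tau_I(x)$. Given the marks and covariates, if $M_x\ge1$ then $\widehat\tau_I(x)$ is centred normal with variance at least $4/M_x$. Moreover $\PP(M_x=0)\to0$ uniformly in $x$: it is at most $(1-h)^n$ in Scenarios 1 and 3, and at most $wq+(1-h/2)^w$ in Scenario 2. So $1\le M_x\le3EM_x$ with probability at least $1/2$. Since $EM_x\le2nwh$,
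\begin{equation}\label{eq:rho}
\rho(\{x\})\ge c\exp(-C\varepsilon^2EM_x)\ge ce^{-CL_0}.
\end{equation}

\step{Step 3: Scenarios 1 and 2.} The set $\widehat\X$ misses $[0,h]$ with probability at most $e^{-nh}$ in Scenario 1 and $e^{-wh/2}$ in Scenario 2. Both exponents are of larger order than $L_0$, so by \eqref{eq:arl} and \eqref{eq:rho} this event contributes $o(w)$ to $E\widehat\Delta$. As $w\le\Gamma^{1/2}$, it suffices to show that $\rho(\{x\})\ge e^{-o(L_0)}$ uniformly in $x\le h$.

In Scenario 1, only active observations fall in $[0,2h]$. Counting marks gives $EM_x\le2nw\theta\le8nwh/r$. Then \eqref{eq:rho} yields $\rho(\{x\})\ge c\exp(-CL_0/r)$, and $r\to\infty$.

In Scenario 2, $\gamma<2$ implies $wh^2\asymp L_0^{2/3+2/(3\gamma)}=o(L_0^{1/\gamma_1})$. Therefore
\[
r^\gamma\asymp(wh^2/r)^2\asymp(wh^2)^{\gamma_1}=o(L_0).
\]
With probability at least $\theta/2$, the first time in $I$ is the only marked one in $I$. Given this, with probability at least $1/2$ the $r$ active observations have total kernel weight at least $cr$ and the others at most $Cwh$, by the law of large numbers and Markov's inequality. As $r\le wh$, a single $\xi$ then has coefficient at least $cr/(wh)$ in $\widehat\tau_I(x)$. Thus $\rho(\{x\})\ge c\theta\exp\{-C(wh^2/r)^2\}=e^{-o(L_0)}$.

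\step{Step 4: Scenario 3.} Here $h\asymp n^{-1/3}$. With probability tending to one, $\widehat\X$ contains a set $S$ of order $1/h$ points that are more than $2h$ apart. Fix such a set. By Chebyshev's inequality, $1\le M_x\le4nh$ for all $x\in S$ with probability $1-O(1/(nh^2))$. Given such covariates, the $\widehat\tau_I(x)$, $x\in S$, are independent, and each exceeds $2\varepsilon$ with probability at least $c$. So $\rho(\widehat\X)\to1$ in probability, while $\rho(\widehat\X)\ge c$ by \eqref{eq:rho}. Now \eqref{eq:arl} gives $\limsup E\widehat\Delta\le10<\Gamma$.
\end{proof}

\end{document}
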